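# A Minimal Six-DOF Model That Transfers State-Feedback Robot Controllers to Global Attitude Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows how a tracking controller designed for robots on Euclidean space can be run, unchanged, on the attitude of a rigid body, and determines how many coordinates this takes. An explicit interface, which measures the angular velocity exactly and does not know the inertia, turns the body into a fully actuated system on all of $\mathbb R^6$. This model has the boundedness, skew-symmetry and linear-parametrization properties used in robot control. Any causal controller that tracks all references with given derivative bounds on the model then tracks attitude from every initial state. One estimate, independent of the controller and the inertia, transfers asymptotic, exponential, finite-time and input-to-state guarantees, and adds robustness to attitude noise. Six coordinates are the fewest possible among exact global models in which attitudes are embedded, the state determines the angular velocity, and external torques are unmeasured. If unit quaternions are embedded instead, the minimum is seven. In particular, no four-DOF model is of this kind. With exact measurements, asymptotic tracking also transfers to fully actuated floating-base robots. Designs that require the Christoffel form of the Coriolis matrix are covered when the inertia is known.

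## 1 Introduction

Energy shaping has produced a large stock of tracking controllers for robots with coordinates in $\mathbb R^n$ [2,3,4]. Many of their stability proofs use only four facts. The inertia matrix is bounded above and below, a skew-symmetry identity holds, the Coriolis matrix is linear in the velocity, and the unknown parameters enter linearly.

Attitude control cannot draw on this stock directly. The rotation group has no global chart, and continuous time-invariant feedback cannot stabilize an attitude globally [5]. Each Euclidean design has therefore been rebuilt for rotations, with its own error function, switching rule and proof.

Espíndola and Tang [1] proposed to remove this duplication. They write the motion of the unit quaternion $q$ as a four-degree-of-freedom (DOF) Lagrangian system in $\mathbb R^4$, verify the robot properties, and apply robot controllers to it. However, those controllers request a force $\bar\tau\in\mathbb R^4$, while the body receives only $\tau=2J^T(q)\bar\tau$, with $J$ defined in Section 2. The component of $\bar\tau$ along $q$ is lost, so the Euclidean closed-loop equations hold only after projection.

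For example, take the state-feedback law of [1] with scalar gains and a constant reference $q_d$ whose sign is held fixed. At rest at $q=-q_d$, the requested force is parallel to $q$ and no torque is applied. The physical loop thus has an equilibrium that the Euclidean loop does not have. One could restore the missing direction by simulating a radial coordinate in the controller. The resulting model is singular at the origin of $\mathbb R^4$, and nothing keeps a Euclidean controller away from that point.

The question behind [1] therefore remains. Is there an exact robot model of the rigid body on a whole Euclidean space, through which Euclidean tracking guarantees pass to attitude? This paper constructs one and proves that its dimension is minimal.

### 1.1 Related works

Geometric designs give almost global tracking [6,7], and hybrid designs give global tracking [8,9,10]. These results concern particular control laws. So do the Lagrangian formulations in redundant coordinates of [1,11,12].

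The closest general method is that of Chang [13], who extends a system from a manifold to the ambient space and designs controllers there, with local guarantees obtained by linearization. The manifold remains invariant in that extension, so the extended system is not a fully actuated robot. Thunberg, Markdahl and Gonçalves [14] use auxiliary states and a QR factorization to run a Euclidean consensus law on rotation kinematics, with almost global convergence. To our knowledge, no earlier result transfers arbitrary robot tracking controllers to attitude globally and without knowledge of the inertia.

Several ingredients below are borrowed. The map from two vectors to a rotation is the TRIAD construction [15]. Completing a Jacobian to an invertible matrix with extra states is used in observer design [16]. Shifting an attitude reference to avoid the topological obstruction appears in [17]. The lower bounds belong with Stuelpnagel's account of how many numbers describe a rotation [18] and Gottlieb's obstruction to singularity-free wrists [19]. They rest on known computations in homotopy theory [22,23].

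### 1.2 Contributions

1. An explicit interface with three virtual velocities turns the rigid body into an exact robot model on $\mathbb R^6$ (Theorem 1). The interface needs the angular velocity but not the inertia.

2. Every causal controller that tracks a given class of smooth references on this model becomes a global attitude tracking controller (Theorem 2). The proof uses no Lyapunov function and nothing about how the controller works. Exponential rates are preserved, and settling times grow by at most two sampling periods. Asymptotic tracking also transfers to fully actuated floating-base robots with exact measurements (Theorem 3).

3. An exact global model, in the sense of Definition 1, exists on $SO(3)$ if and only if it has at least six coordinates. On the unit quaternions the threshold is seven (Theorem 4).

Two restrictions apply. Since the interface measures angular velocity, velocity-free designs do not remain velocity-free. Also, the Coriolis matrix of the model is not the Christoffel one unless the inertia is used to correct it. Proposition 1 shows that adding coordinates does not remove the need for that correction.

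### 1.3 Organization

Section 2 recalls the motion equations. Section 3 derives the six-DOF model, Section 4 proves the transfer theorems, and Section 5 proves minimality. Section 6 concludes. The lemmas are proved in the appendices.

### 1.4 Notations

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. The standard basis of $\mathbb R^3$ is $\varepsilon_1,\varepsilon_2,\varepsilon_3$, and $S(u)v=u\times v$. Stacked vectors are written $(a;b)$, and $\partial_v$ denotes the derivative with respect to $x$ in the direction $v$.

For $R_1,R_2\in SO(3)$, let $\vartheta(R_1,R_2)\in[0,\pi]$ be the rotation angle of $R_1^TR_2$. This distance is invariant under left and right multiplication. A curve with $\dot R=RS(\omega)$ has speed $\|\omega\|$ in it.

## 2 Rotational Dynamics of a Rigid Body

The attitude $R\in SO(3)$ and the body angular velocity $\omega$ satisfy

$$\dot R=RS(\omega),\tag{1}$$

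$$M\dot\omega=S(M\omega)\omega+\tau+d.\tag{2}$$

Here $M=M^T>0$ is the inertia matrix, $\tau$ is the control torque, and $d(t)$ is an unmeasured, locally bounded external torque. The six independent entries of $M$ form a vector $\theta$.

For a unit quaternion $q=(q_0;q_v)\in\mathcal S^3$, equation (1) becomes

$$\dot q=\tfrac12J(q)\omega,\qquad J(q)=\begin{bmatrix}-q_v^T\\ q_0I_3+S(q_v)\end{bmatrix}.$$

For every $x\in\mathbb R^4$ one has $J^T(x)x=0$ and $J^T(x)J(x)=\|x\|^2I_3$.

## 3 Derivation of the 6-DOF Dynamics

An attitude is represented by two inertial directions seen from the body:

$$\iota(R)=(R^T\varepsilon_1;\,R^T\varepsilon_2)\in\mathbb R^6 .$$

On the open set $\mathcal O=\{x=(x_1;x_2):x_1\times x_2\ne0\}$, define

$$n_1=\frac{x_1}{\|x_1\|},\qquad n_3=\frac{x_1\times x_2}{\|x_1\times x_2\|},\qquad n_2=n_3\times n_1,$$

and $\Pi(x)=[\,n_1\ n_2\ n_3\,]^T\in SO(3)$. Then $\Pi(\iota(R))=R$.

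Let $\delta(x)$ be the distance from $x$ to $\iota(SO(3))$, and let

$$\mathcal U=\{x\in\mathbb R^6:\delta(x)\le 1/2\}.$$

The least singular value of $[\,x_1\ x_2\,]$ is at least $1-\delta(x)$, so $\mathcal U$ is a compact subset of $\mathcal O$. Fix a smooth function $\chi:\mathbb R^6\to[0,1]$ that equals one on $\mathcal U$ and has compact support in $\mathcal O$. Define

$$W(x)=(1-\chi(x))I_6+\chi(x)\begin{bmatrix}S(x_1)&n_1n_3^T\\ S(x_2)&I_3-n_3n_3^T\end{bmatrix},\tag{3}$$

where the second term is zero outside $\mathcal O$.

**Lemma 1 (Properties of the matrix $W$).**

1. $W$ is smooth, invertible at every $x\in\mathbb R^6$, and equal to $I_6$ outside a compact set. Write $V=W^{-1}$, and let $A(x)\in\mathbb R^{3\times6}$ be the first three rows of $V(x)$.
2. Along every $C^1$ curve in $\mathcal U$, $\ \frac{d}{dt}\Pi(x)=\Pi(x)S(A(x)\dot x)$.
3. On $\mathcal U$, $\ \|A(x)\|\le1/(1-\delta(x))$.

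*Proof.* See Appendix A. □

The **interface** has states $x\in\mathbb R^6$ and $\xi\in\mathbb R^3$, and a virtual inertia $m_0>0$. It receives the measured $\omega$ and a requested force $u\in\mathbb R^6$, and produces the torque $\tau$:

$$\dot x=W(x)\begin{bmatrix}\omega\\ \xi\end{bmatrix},\qquad \begin{bmatrix}\tau\\ m_0\dot\xi\end{bmatrix}=W^T(x)\,u.\tag{4}$$

No component of $u$ is discarded. Both $x$ and $\dot x$ are available for feedback, and $M$ does not appear in (4).

Put $M_0=\operatorname{diag}(M,m_0I_3)$ and

$$D(x)=V^TM_0V,\qquad C(x,v)=V^TM_0\,\partial_vV-A^TS(MAv)A.\tag{5}$$

**Theorem 1 (Exact six-DOF model).** Along every solution of (1), (2) and (4), one has $\omega=A(x)\dot x$ and

$$D(x)\ddot x+C(x,\dot x)\dot x=u+A^T(x)d.\tag{6}$$

Conversely, every solution of (6), together with any $R(0)$, gives a solution of (1), (2) and (4) with $(\omega;\xi)=V(x)\dot x$.

*Proof.* The first equation in (4) is equivalent to $(\omega;\xi)=V\dot x$. Equation (2) and the second equation in (4) then read

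$$M_0\big(V\ddot x+(\partial_{\dot x}V)\dot x\big)-\big(S(MA\dot x)A\dot x;\,0\big)=W^Tu+(d;0).$$

Multiplication by the invertible matrix $V^T$ gives (6). Each step is reversible, and $R$ is recovered from the linear equation (1). □

**Lemma 2 (Robot properties of the model).** The following hold on all of $\mathbb R^6$.

- **P1.** $D=D^T$ and $\underline mI_6\le D(x)\le\bar mI_6$ for some $\underline m,\bar m>0$. All derivatives of $D$ are bounded.
- **P2.** $\partial_vD(x)=C(x,v)+C^T(x,v)$. Equivalently, $\dot D-2C$ is skew-symmetric.
- **P3.** $C(x,v)$ is linear in $v$. Its coefficients and all their derivatives are bounded.
- **P4.** $D$ and $C$ are affine in $\theta$, with known coefficients.

The matrix $A$ is also known, and is bounded together with all its derivatives.

*Proof.* See Appendix B. □

**Remark 1 (Christoffel form).** Some designs also use the identity $C(x,v)w=C(x,w)v$, which (5) does not provide. Let $C_L$ be the Christoffel matrix of $D$. If $M$ is known, substituting $u+(C-C_L)\dot x$ for $u$ in (4) replaces $C$ by $C_L$ in (6). The model is then exactly the Euler–Lagrange system with kinetic energy $\frac12\dot x^TD\dot x$, and Theorem 2 applies to it with the same proof.

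## 4 Attitude Tracking Controller Design

### 4.1 Control Objectives

The desired attitude satisfies $\dot R_d=R_dS(\omega_d)$. For some $r\ge2$, the signals $\omega_d,\dots,\omega_d^{(r-1)}$ are known, continuous and bounded. The angular velocity is measured exactly. The attitude measurement $R_m(t)\in SO(3)$ satisfies $\vartheta(R_m,R)\le\rho$, where $\rho\ge0$ need not be known or small. The aim is to control the error

$$\mathcal E=\vartheta(R,R_d)+\|\omega-\omega_d\|.$$

The obvious Euclidean reference is $\iota(R_d)$, but it is not sufficient. For $x\in\mathcal U$, define the offset

$$G=R\,\Pi^T(x).\tag{7}$$

By (1) and Lemma 1, $\dot G=RS(\omega)\Pi^T-RS(\omega)\Pi^T=0$. Thus $G$ is constant while $x$ stays in $\mathcal U$. It may change during an excursion from $\mathcal U$, and the reference must then be corrected.

### 4.2 Reference Generator

Fix a period $T>0$ and let $t_k=kT$. Set

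$$G_k=\begin{cases}R_m(t_k)\,\Pi^T(x(t_k)),&x(t_k)\in\mathcal U,\\ G_{k-1},&\text{otherwise},\end{cases}\tag{8}$$

with $G_0=I_3$ if $x(0)\notin\mathcal U$. Let $\phi_0=0$. For $k\ge1$, choose any $\phi_k$ with $\exp S(\phi_k)=G_{k-1}^TG_k$ and $\|\phi_k\|\le\pi$.

Fix a smooth nondecreasing function $\sigma:[0,1]\to[0,1]$ that equals zero near $0$ and one near $1$. Let $\bar\sigma=\max\sigma'$. For $t\in[t_k,t_{k+1}]$, define

$$\hat G(t)=G_k\exp\Big(\big(\sigma(\tfrac{t-t_k}{T})-1\big)S(\phi_k)\Big),\qquad x_d=\iota(\hat G^TR_d).\tag{9}$$

For $k\ge 1$, the matrix $\hat G$ moves from $G_{k-1}$ to $G_k$ along a shortest geodesic during this period.

The curve $\hat G$ is smooth, and each of its derivatives has a bound that does not depend on the samples $G_k$. Hence there are constants $b_1,\dots,b_r$, depending only on $T$, $\sigma$ and the bounds on $\omega_d$ and its derivatives, such that $x_d$ always belongs to

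$$\mathcal X=\big\{x_d\in C^r\big([0,\infty),\iota(SO(3))\big):\ \|x_d^{(j)}(t)\|\le b_j\ \text{ for } 1\le j\le r,\ t\ge0\big\}.$$

One may take $b_1=\sqrt2\,(\sup\|\omega_d\|+\pi\bar\sigma/T)$.

### 4.3 Transfer of an Arbitrary Controller

A *Euclidean controller* is any causal system that computes $u$ from $x$, $\dot x$ and $x_d,\dots,x_d^{(r)}$. It may be static, adaptive, discontinuous or hybrid. Causality means that its solutions up to time $t$ depend on the reference only up to time $t$.

The *Euclidean loop* is this controller connected to (6), with a reference fixed in advance. The controller is *well posed* if, for every $x_d\in\mathcal X$ and every $(x(0),\dot x(0))$, the Euclidean loop has a solution and every solution extends to all $t\ge0$.

The *physical loop* is the same controller connected to (1), (2), (4), (8) and (9). Write

$$e=x-x_d,\qquad \bar e(t)=\max\{\|e(s)\|:\ \max(0,t-2T)\le s\le t\}.$$

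**Theorem 2 (Transfer).** Consider the physical loop with any well-posed Euclidean controller, under the assumptions of Section 4.1. For all $R(0)$, $\omega(0)$, $x(0)$ and $\xi(0)$, the following hold.

1. A solution exists, and every solution extends to all $t\ge0$. Along it $x_d\in\mathcal X$, and $x$ together with the controller state solves the Euclidean loop for this reference.

2. For all $t\ge0$,
$$\vartheta(R,R_d)\le2\pi\bar e+2\rho,\qquad \|\omega-\omega_d\|\le K\,(\|\dot e\|+\bar e+\rho).\tag{10}$$
The constant $K$ depends only on $W$, $T$, $\sigma$ and $\sup\|\omega_d\|$. It does not depend on the controller, on $M$ or on $d$.

3. If $\rho=0$ and $\bar e(t)\le1/2$, then at time $t$
$$R_d^TR=\Pi^T(x_d)\Pi(x),\qquad \vartheta(R,R_d)\le-\ln(1-\|e\|).$$

*Proof.* Suppose a solution is given on an interval that contains $[0,t_k]$ and does not contain $t_{k+1}$. This includes the bare initial state, for which $k=0$. The samples $G_0,\dots,G_k$ determine $x_d$ on $[0,t_{k+1}]$. Continuing with $\hat G\equiv G_k$ afterwards gives a member of $\mathcal X$.

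By Theorem 1 and causality, the given solution solves the Euclidean loop for that reference. It therefore extends through $t_{k+1}$, and the converse part of Theorem 1 turns the extension into a physical solution. Induction on $k$ gives a solution for all $t\ge0$. The reference generated along it lies in $\mathcal X$, because the bounds defining $\mathcal X$ hold for any samples. This proves item 1.

Now fix $t\in[t_k,t_{k+1})$ and suppose first that $\bar e(t)\le1/2$. Since $x_d$ takes values in $\iota(SO(3))$, the curve $x$ stays in $\mathcal U$ throughout the window that defines $\bar e(t)$. Hence $G$ is constant on this window.

The window contains $t_k$, and also $t_{k-1}$ if $k\ge1$. By (8), the corresponding samples are within $\rho$ of $G$, so $\|\phi_k\|\le2\rho$. Since $\hat G(t)$ is within $\|\phi_k\|/2$ of one of these samples,

$$\vartheta(\hat G(t),G)\le2\rho.\tag{11}$$

Consider the straight segment from $x_d(t)$ to $x(t)$. Its point at arclength $s$ has $\delta\le s\le1/2$. Items 2 and 3 of Lemma 1 therefore give

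$$\vartheta(\Pi(x),\Pi(x_d))\le\int_0^{\|e\|}\frac{ds}{1-s}=-\ln(1-\|e\|)\le2\|e\|.\tag{12}$$

By (7) and (9), $R=G\,\Pi(x)$ and $R_d=\hat G\,\Pi(x_d)$. Together with (11) and (12), this gives $\vartheta(R,R_d)\le2\|e\|+2\rho$. If $\rho=0$, then $\hat G=G$, which proves item 3.

If instead $\bar e(t)>1/2$, then $\vartheta(R,R_d)$ and $\|\phi_k\|$ are both at most $\pi<2\pi\bar e$. In either case, the first inequality in (10) holds, and

$$\|\phi_k\|\le2\pi\bar e+2\rho.\tag{13}$$

For the velocity, note that $\dot{\hat G}=\hat GS(\varpi)$ with $\varpi=\sigma'\phi_k/T$. The body angular velocity of $\Pi(x_d)=\hat G^TR_d$ is thus $\omega_d-\Pi^T(x_d)\varpi$. By Lemma 1, it also equals $A(x_d)\dot x_d$. Subtracting this from $\omega=A(x)\dot x$ yields

$$\omega-\omega_d=A(x)\dot e+\big(A(x)-A(x_d)\big)\dot x_d-\Pi^T(x_d)\varpi .$$

Let $a_0=\sup\|A\|$, and let $a_1$ be a Lipschitz constant of $A$. By (13),

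$$\|\omega-\omega_d\|\le a_0\|\dot e\|+a_1b_1\|e\|+\frac{\bar\sigma}{T}(2\pi\bar e+2\rho).$$

This is the second inequality in (10). □

The reference is generated in feedback, but no small-gain argument is needed. A guarantee that holds for every member of $\mathcal X$ holds for the one that the loop produces.

**Corollary 1 (Inherited guarantees).** In the setting of Theorem 2, put $z=(e;\dot e)$. There are constants $K_1,K_2$, with the same dependence as $K$, for which the following hold. Each hypothesis is assumed for all solutions of the Euclidean loop and all $x_d\in\mathcal X$.

1. If $z(t)\to0$, then $\limsup_{t\to\infty}\mathcal E(t)\le K_1\rho$ from every initial state.

2. If $z$ vanishes after a finite time $t_f$ and $\rho=0$, then $\mathcal E$ vanishes after $t_f+2T$.

3. Suppose $\|z(t)\|\le\beta(\|z(0)\|,t)+\gamma(\sup\|d\|)$, with $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$. If the interface starts at $x(0)=\iota(R_m(0))$ and $\xi(0)=0$, then
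$$\mathcal E(t)\le K_1\Big[\beta\big(K_2(\mathcal E(0)+\rho),\max(0,t-2T)\big)+\gamma(\sup\|d\|)+\rho\Big].$$
In particular, a global exponential estimate transfers with the same rate.

*Proof.* By (10), $\mathcal E(t)\le K_1(\max\|z\|+\rho)$, with the maximum taken over the window that defines $\bar e(t)$. Together with item 1 of Theorem 2, this proves items 1 and 2.

With the initialization of item 3, $\hat G=I_3$ on $[0,T]$. Hence $\|e(0)\|\le\sqrt2\,(\vartheta(R(0),R_d(0))+\rho)$. The two blocks of $\dot e(0)$ are $x_i\times(\omega-\omega_d)+e_i\times\omega_d$ for $i=1,2$. Thus $\|z(0)\|\le K_2(\mathcal E(0)+\rho)$ with $K_2=\sqrt2\,(1+\sup\|\omega_d\|)$, and item 3 follows. □

**Remark 2 (The topological obstruction).** There is no conflict with [5], since $G_k$ and $\phi_k$ depend discontinuously on the state. These discontinuities, and the attitude noise, reach the controller only through a reference in $\mathcal X$. By (4), the torque is continuous in time whenever $u$ is, and $\|\tau\|\le\sup\|W\|\,\|u\|$.

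**Remark 3 (Integrating the rate gyro).** Setting $\dot x=\omega$ gives a three-DOF model, but its position does not control the attitude. This is the coning effect [20]. The curve $x=\epsilon\,(\cos(t/\epsilon^2);\sin(t/\epsilon^2);0)$ stays within $\epsilon$ of the origin, while $R(t)$ tends to $R(0)\exp(tS(\varepsilon_3)/2)$ as $\epsilon\to0$. In the six-DOF model no such drift occurs inside $\mathcal U$, however fast $x$ moves.

### 4.4 State-feedback and Adaptive Controllers

As an illustration, take the law of [3], which is the one used in [1]. Let $\Lambda$ and $K_s$ be symmetric positive definite, and set

$$\dot x_r=\dot x_d-\Lambda e,\qquad s=\dot e+\Lambda e,\qquad u=D\ddot x_r+C(x,\dot x)\dot x_r-K_ss.$$

By (6) and P2,

$$\frac{d}{dt}\Big(\frac12s^TDs\Big)=-s^TK_ss+s^TA^Td,\qquad \dot e=-\Lambda e+s.$$

By P1, the hypothesis of item 3 of Corollary 1 holds with an exponential $\beta$ and a linear $\gamma$. For $d=0$ and $\rho=0$, this gives global exponential attitude tracking for all such gains, which is the conclusion sought in [1].

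Suppose now that $M$ is unknown and $d$ is an unknown constant, and put $\Theta=(\theta;d)$. By P4, $D\ddot x_r+C\dot x_r-A^Td=Y_0+Y\Theta$, with $Y_0$ and $Y$ known. For $\Gamma=\Gamma^T>0$, take

$$u=Y_0+Y\hat\Theta-K_ss,\qquad \dot{\hat\Theta}=-\Gamma Y^Ts .$$

With $\tilde\Theta=\hat\Theta-\Theta$, the function $\frac12s^TDs+\frac12\tilde\Theta^T\Gamma^{-1}\tilde\Theta$ has derivative $-s^TK_ss$. All signals are therefore bounded, and Barbalat's lemma gives $z\to0$. Item 1 of Corollary 1 applies.

Both arguments are the usual Euclidean ones and make no reference to rotations.

### 4.5 Floating-base Robots

Consider a fully actuated body with attitude $R$, position $p\in\mathbb R^3$ and joint coordinates $\psi\in\mathbb R^\ell$, where $\ell\ge0$. With $\eta=(\omega;v;\dot\psi)$, its motion is governed by (1) and

$$\dot p=Rv,\qquad M_b(\psi)\dot\eta+C_b(\psi,\eta)\eta+g_b(\psi)=\tau+d.\tag{14}$$

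Assume that $M_b$ is symmetric and uniformly positive definite, that $C_b$ is linear in $\eta$, and that $\dot M_b=C_b+C_b^T$. Assume also that $M_b$, $g_b$ and the coefficients of $C_b$ are bounded with all their derivatives. The state is measured exactly. The references $p_d$ and $\psi_d$ are $C^r$ and bounded with their first $r$ derivatives. Put $\eta_d=(\omega_d;R_d^T\dot p_d;\dot\psi_d)$.

Keep the first equation in (4). Add states $y,y_*,\xi_*\in\mathbb R^3$, with

$$\begin{bmatrix}\dot y\\ \dot y_*\end{bmatrix}=\left((1-\chi)I_6+\chi\begin{bmatrix}0&\Pi(x)\\-\Pi^T(x)&0\end{bmatrix}\right)\begin{bmatrix}\xi_*\\ v\end{bmatrix}.\tag{15}$$

For $X=(x;y;y_*;\psi)\in\mathbb R^{12+\ell}$, these equations have the form $\dot X=\mathcal W(x)(\eta;\xi;\xi_*)$. Distribute the requested force by $(\tau;m_0\dot\xi;m_0\dot\xi_*)=\mathcal W^Tu$.

For $x\in\mathcal U$ there is now a second offset, $h=y-G^Tp$. Start from $h_{-1}=0$. If $x(t_k)\in\mathcal U$, let $h_k$ be the point nearest to $h(t_k)$ in the closed unit ball about $h_{k-1}$. Otherwise let $h_k=h_{k-1}$. On $[t_k,t_{k+1}]$, set

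$$\hat h=h_{k-1}+\sigma(\tfrac{t-t_k}{T})(h_k-h_{k-1}),\qquad X_d=\big(x_d;\ \hat G^Tp_d+\hat h;\ 0;\ \psi_d\big).$$

The derivatives of $X_d$ of orders $1,\dots,r$ have bounds that are known in advance.

**Theorem 3 (Floating-base transfer).** Under these assumptions, $X$ obeys an exact fully actuated robot model with properties P1–P3 and a bounded configuration-dependent force. Any linear parametrization of (14) is inherited.

Suppose a Euclidean controller is well posed and drives $Z=(X-X_d;\dot X-\dot X_d)$ to zero for every $C^r$ reference in $\mathbb R^{12+\ell}$ with the above derivative bounds. Then, from every initial state, $Z\to0$ in the physical loop, and after a finite time

$$\vartheta(R,R_d)+\|p-p_d\|+\|\psi-\psi_d\|+\|\eta-\eta_d\|\le K_3\|Z\|.$$

The constant $K_3$ is independent of the controller and the initial state.

*Proof.* Every singular value of the matrix in (15) equals $\sqrt{(1-\chi)^2+\chi^2}\ge1/\sqrt2$. With Lemma 1, this shows that $\mathcal W$ is smooth, invertible, and constant for $x$ outside a compact set. Put $\mathcal V=\mathcal W^{-1}$. The computation in Theorem 1 gives a model with

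$$D=\mathcal V^T\operatorname{diag}(M_b,m_0I_6)\mathcal V,\qquad C=\mathcal V^T\big[\operatorname{diag}(M_b,m_0I_6)\dot{\mathcal V}+\operatorname{diag}(C_b,0)\mathcal V\big],$$

and right-hand side $u+\mathcal V^T(d-g_b;0)$. The stated properties follow as in Appendix B.

The continuation argument of Theorem 2 applies, with both offsets frozen after the current period. It shows that solutions exist for all time and solve the Euclidean loop, so $Z\to0$.

Consequently $x$ eventually remains in $\mathcal U$. From then on $G$ is constant, and so is $h$, because $\dot h=\Pi v-G^TRv=0$. After finitely many further periods, $\hat G=G$ and $\hat h=h$.

At all later times, $p-p_d=G(y-y_d)$, where $y_d$ is the second block of $X_d$. Once $\|x-x_d\|\le1/2$, inequality (12) bounds the attitude error. Finally, $\eta-\eta_d$ consists of the first $6+\ell$ entries of $\mathcal V(x)\dot X-\mathcal V(x_d)\dot X_d$. Since $\mathcal V$ is bounded and Lipschitz and $\dot X_d$ is bounded, the estimate follows. □

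## 5 The Least Number of Degrees of Freedom

The lower bounds apply to a class of models much wider than that of Section 3. Let $\mathcal G$ be $SO(3)$ or $\mathcal S^3$.

**Definition 1 (Exact global model).** An exact global model of order $N$ on $\mathcal G$ consists of a smooth embedding $\iota:\mathcal G\to\mathbb R^N$ and $C^1$ maps

$$\ddot x=\Phi(x,\dot x,u,d),\qquad \tau=\tau(x,\dot x,u),\qquad \omega=\Omega(x,\dot x),$$

defined for all $x,\dot x\in\mathbb R^N$, all inputs $u$ and all $d\in\mathbb R^3$, such that:

- (i) along every solution, $\omega$, $\tau$ and $d$ satisfy (2);
- (ii) for every smooth curve $g(t)$ in $\mathcal G$, the vector $\Omega\big(\iota(g),\frac{d}{dt}\iota(g)\big)$ is its body angular velocity.

Condition (i) says that the model reproduces the body at every model state. Condition (ii) says that on $\iota(\mathcal G)$ the coordinates describe attitude. None of P1–P4 is required, and the maps may depend on $M$. The torque law may not depend on the unmeasured $d$.

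The proof uses three published facts.

- **F1** (Pontryagin–Thom construction [21]). A closed three-manifold embedded in $\mathbb R^N$, with a framing of its normal bundle, determines an element of $\pi_N(\mathcal S^{N-3})$. Its image under the stabilization homomorphism to $\pi_3^s$ is the framed bordism class of the manifold.
- **F2** [22]. $\pi_5(\mathcal S^2)\cong\mathbb Z_2$, $\ \pi_6(\mathcal S^3)\cong\mathbb Z_{12}$ and $\pi_3^s\cong\mathbb Z_{24}$.
- **F3** (see [23]). With their left-invariant framings, $\mathcal S^3$ represents a generator $\nu$ of $\pi_3^s$ and $SO(3)$ represents $2\nu$, up to sign.

**Theorem 4 (Six and seven).** An exact global model of order $N$ exists on $SO(3)$ if and only if $N\ge6$. It exists on $\mathcal S^3$ if and only if $N\ge7$. Whenever one exists, it can be chosen with properties P1–P4 and with an interface that does not use $M$.

*Proof.* **Necessity.** Let $A(x)\in\mathbb R^{3\times N}$ be the Jacobian of $\Omega$ with respect to its second argument at $(x,0)$. It is continuous in $x$. Apply (i) at the initial instant of the solution that starts at $(x,0)$, with $u=0$ and constant $d$. Writing $\omega_0=\Omega(x,0)$, this gives

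$$MA(x)\,\Phi(x,0,0,d)=S(M\omega_0)\omega_0+\tau(x,0,0)+d .$$

As $d$ varies, the right-hand side covers $\mathbb R^3$. Hence $A(x)$ has rank three at every $x\in\mathbb R^N$.

Define $E(g)\in\mathbb R^{N\times3}$ by $\frac d{dt}\iota(g)=E(g)\omega$. Its columns are the images under $\iota$ of a left-invariant frame. Condition (ii) reads $\Omega(\iota(g),E(g)\omega)=\omega$. Differentiation at $\omega=0$ gives

$$A(\iota(g))E(g)=I_3.\tag{16}$$

Suppose that $N\le5$ for $SO(3)$, or $N\le6$ for $\mathcal S^3$. Append zero coordinates to $\iota$ and zero columns to $A$, so that $N=5$ or $N=6$, respectively. The rank condition and (16) are preserved.

The kernels of $A(x)$ form a vector bundle of rank $N-3$ over the contractible space $\mathbb R^N$. This bundle has a continuous frame $B(x)\in\mathbb R^{N\times(N-3)}$. Put $A^+=A^T(AA^T)^{-1}$ and

$$E_s(g)=(1-s)E(g)+sA^+(\iota(g)),\qquad 0\le s\le1 .$$

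By (16), $A(\iota(g))E_s(g)=I_3$. Since $AB=0$, the square matrix $[\,E_s(g)\ \ B(\iota(g))\,]$ is invertible for all $g$ and $s$. At $s=1$ it is the restriction of $[\,A^+\ B\,]$, which is invertible on all of $\mathbb R^N$. Therefore the map

$$g\mapsto[\,E(g)\ \ B(\iota(g))\,]\in GL(N,\mathbb R)$$

is homotopic to a constant. After changing the sign of one column of $B$ if necessary, that constant is $I_N$.

Thus $B$ is a normal framing of $\iota(\mathcal G)$ whose associated stable tangential framing is the left-invariant one. By F1, the class of $\mathcal G$ with its left-invariant framing lies in the image of $\pi_N(\mathcal S^{N-3})$.

For $SO(3)$, F2 and F3 would then place an element of order $12$ in the image of $\mathbb Z_2$. For $\mathcal S^3$, they would place an element of order $24$ in the image of $\mathbb Z_{12}$. Both are impossible.

**Sufficiency.** On $SO(3)$, use (4) and (6) with $\Omega(x,v)=A(x)v$. Theorem 1 gives (i), and item 2 of Lemma 1 gives (ii).

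On $\mathcal S^3$, use coordinates $(x;y)\in\mathbb R^4\times\mathbb R^3$, the embedding $\iota(q)=(q;0)$, and a virtual velocity $\xi\in\mathbb R^4$. Let $\chi(x)\in[0,1]$ be smooth, equal to one near $\mathcal S^3$, and compactly supported in $\mathbb R^4\setminus\{0\}$. Set

$$W_7=(1-\chi)I_7+\chi\begin{bmatrix}xx^T&\frac12J(x)\\-\frac12J^T(x)&0\end{bmatrix},$$

$$(\dot x;\dot y)=W_7(\xi;\omega),\qquad (m_0\dot\xi;\tau)=W_7^Tu .$$

Where $\chi<1$, the symmetric part of $W_7$ is positive definite, so $W_7$ is invertible. Where $\chi=1$, one has $x\neq0$, and a kernel vector satisfies

$$xx^T\xi+\tfrac12J(x)\omega=0,\qquad J^T(x)\xi=0.$$

The two terms in the first equation are orthogonal, so $\omega=0$ and $x^T\xi=0$. Since $[\,x\ J(x)\,]$ is invertible, $\xi=0$.

Thus $W_7$ is invertible everywhere and equals $I_7$ for large $\|x\|$. The proofs of Theorem 1 and Lemma 2, with the velocity blocks interchanged, give (i) and P1–P4. On $\mathcal S^3$ the rate formula is $\omega=2J^T(x)\dot x$, which gives (ii).

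Models of larger order are obtained by appending uncoupled unit masses. □

**Remark 4 (Describing and controlling an attitude).** Four numbers describe a unit quaternion, and five suffice to embed $SO(3)$ [18]. The additional coordinates in Theorem 4 are needed to keep the rate formula nonsingular away from the embedded group. In particular, no modification of $\omega=2J^T(q)\dot q$ off the unit sphere makes the model of [1] exact and global. The embedding hypothesis matters: the three-DOF model of Remark 3 satisfies (i), but admits no $\iota$.

The last result explains the restriction in Remark 1.

**Proposition 1 (The Christoffel correction depends on the inertia).** Let $N$ be arbitrary. Let $A:\mathbb R^N\to\mathbb R^{3\times N}$ be smooth, have rank three everywhere, and satisfy (16). Write the Euler–Lagrange expression of $\frac12\omega^TM\omega$, with $\omega=A(x)\dot x$, as

$$A^T\big(M\dot\omega-S(M\omega)\omega\big)+\kappa_M(x,\dot x).$$

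Then $\kappa_M$ is not the same function for all $M>0$.

*Proof.* Direct differentiation gives $w^T\kappa_M(x,v)=(MAv)^TF(v,w)$ for all $w\in\mathbb R^N$, where

$$F(v,w)=(\partial_vA)w-(\partial_wA)v+(Av)\times(Aw).$$

Since $\kappa_M$ is linear in $M$, it can be independent of $M$ only if it vanishes. If $Av\ne0$, the vectors $MAv$ span $\mathbb R^3$ as $M$ varies, so $F(v,\cdot)=0$. Such $v$ are dense, and hence $F=0$.

This is the Maurer–Cartan equation. Since $\mathbb R^N$ is simply connected, there is a smooth map $P:\mathbb R^N\to\mathcal G$ whose body angular velocity along any curve is $A(x)\dot x$ [24, Chapter 3].

By (16), $P\circ\iota$ preserves body angular velocities, so it is a left translation of $\mathcal G$ and has degree one. It also factors through $\mathbb R^N$, so it has degree zero. This is a contradiction. □

## 6 Conclusions

The program of [1] can be carried out, but not with four degrees of freedom. With measured angular velocity, three virtual velocities make the rigid body an exact robot model on $\mathbb R^6$, without knowledge of its inertia. A sampled correction of the reference then converts Euclidean tracking guarantees, valid for all references with given derivative bounds, into global attitude guarantees. Among the models of Definition 1, six coordinates are minimal, and seven are minimal for unit quaternions.

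The analysis assumes exact rate measurements. Gyro errors and velocity-free interfaces are not treated here.

## Appendix A. Proof of Lemma 1

Smoothness follows because $\chi$ has compact support in $\mathcal O$. Outside that support, $W=I_6$.

Fix $x\in\mathcal O$. Write $x_1=an_1$ and $x_2=bn_1+cn_2$, where $a,c>0$. Let $\omega_i$ and $\xi_i$ be the components of $\omega$ and $\xi$ in the right-handed basis $n_1,n_2,n_3$, and put $\mu=1-\chi(x)$. In the same basis, the two blocks of $W(x)(\omega;\xi)$ have components

$$\begin{aligned}
\alpha_1&=\mu\omega_1+\chi\xi_3, &\qquad \beta_1&=\xi_1+\chi c\,\omega_3,\\
\alpha_2&=\mu\omega_2-\chi a\,\omega_3, & \beta_2&=\xi_2-\chi b\,\omega_3,\\
\alpha_3&=\mu\omega_3+\chi a\,\omega_2, & \beta_3&=\mu\xi_3+\chi(b\,\omega_2-c\,\omega_1).
\end{aligned}$$

*Item 1.* Suppose all six components vanish. The equations $\alpha_2=\alpha_3=0$ have determinant $\mu^2+\chi^2a^2>0$, so $\omega_2=\omega_3=0$. The equations $\alpha_1=\beta_3=0$ then have determinant $\mu^2+\chi^2c>0$, so $\omega_1=\xi_3=0$. Finally, $\beta_1=\beta_2=0$ gives $\xi_1=\xi_2=0$. Thus $W(x)$ is invertible.

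*Item 2.* On $\mathcal U$ one has $\chi=1$. The vector $W(x)(\omega;0)$ is tangent to the curve $x_i(s)=\exp(-sS(\omega))x_i$, $i=1,2$. Along this curve, $\Pi=\Pi(x)\exp(sS(\omega))$.

The vector $W(x)(0;\xi)$ is tangent to the curve

$$s\mapsto\big(x_1+s\xi_3n_1;\ x_2+s(\xi_1n_1+\xi_2n_2)\big),$$

along which $\Pi$ is constant for small $s$.

By linearity, the derivative of $\Pi$ in the direction $\dot x=W(x)(\omega;\xi)$ is $\Pi S(\omega)$. Since $\omega=A(x)\dot x$, item 2 follows.

*Item 3.* When $\chi=1$,

$$\alpha_2=-a\,\omega_3,\qquad \begin{bmatrix}\alpha_3\\ \beta_3\end{bmatrix}=\begin{bmatrix}a&0\\ b&c\end{bmatrix}\begin{bmatrix}\omega_2\\-\omega_1\end{bmatrix}.$$

The triangular matrix has the same singular values as $[\,x_1\ x_2\,]$. Its least singular value and $a=\|x_1\|$ are both at least $1-\delta(x)$. Hence $\|W(x)(\omega;\xi)\|\ge(1-\delta(x))\|\omega\|$, which is the required bound on $A$. □

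## Appendix B. Proof of Lemma 2

By Lemma 1, $W$ and $V$ are smooth and constant outside a compact set. They are therefore bounded with all their derivatives, and so is $A$. This gives P3. It also gives P1, with

$$\underline m=\frac{\min\{m_0,\lambda_{\min}(M)\}}{\sup\|W\|^2},\qquad \bar m=\max\{m_0,\lambda_{\max}(M)\}\,\sup\|V\|^2 .$$

The matrix $A^TS(MAv)A$ is skew-symmetric, so

$$C+C^T=V^TM_0\,\partial_vV+(\partial_vV)^TM_0V=\partial_vD.$$

This is P2. Finally, $V$ and $A$ do not depend on $M$, so both expressions in (5) are affine in $\theta$ with known coefficients. This is P4. □
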